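# A SHORT PROOF OF THE ACCURACY–SPARSITY TRADE-OFF FOR GREEDY SELECTION WITH REPLACEMENT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalev-Shwartz, Srebro and Zhang showed that fully corrective greedy selection, followed by replacement steps, matches the risk of any $s$-sparse predictor to arbitrary accuracy with $s(1+4\kappa^2)$ features, where $\kappa$ is a restricted condition number. We prove this theorem, with the same algorithm and constants, by completing a square and writing one chain of inequalities. The auxiliary minimizer on which the original proof is built is not needed. Reweighting one line of the chain lowers the constant $4$ to $1+o(1)$ as $\kappa\to\infty$, which is optimal for arbitrary initial supports.

## 1. Introduction

When features are expensive to measure or store, one looks for a predictor that uses few of them. Finding the best predictor within a given budget is NP-hard [8]. A standard compromise is to exceed the budget by a controlled factor and ask for a risk close to that of the best sparse predictor.

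We work in the setting of Shalev-Shwartz, Srebro and Zhang [10]. An example $(\mathbf x,y)$ is drawn from an arbitrary distribution on $[-1,1]^d\times\mathcal Y$, and a vector $\mathbf w\in\mathbb R^d$ has risk
$$R(\mathbf w)=\mathbb E\,[L(\langle \mathbf w,\mathbf x\rangle,y)].$$
The following is in force throughout.

**Assumption 1.1.** *The risk is finite, and the loss $L$ is convex and $\beta$-smooth in its first argument, with $\beta>0$. Smoothness means that for all $a,b,y$,*
$$L(a,y)\le L(b,y)+L'(b,y)(a-b)+\tfrac\beta2(a-b)^2 .$$

The guarantees of [10] culminate in its Theorem 2.9, the only one in which the number of features does not grow with the desired accuracy. We take this as the main theorem of [10], and our purpose is to simplify its proof. We also prove the two guarantees for fully corrective selection that precede it, Theorems 2.7 and 2.8 of [10]. No result of [10] or of later work is used in the proofs.

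### 1.1. Additional notation and definitions

We write $[d]=\{1,\dots,d\}$, $\mathbf e^i$ for the $i$th standard basis vector, and $\|\mathbf w\|_0$ for the size of $\operatorname{supp}(\mathbf w)=\{i:w_i\ne0\}$. The *fit on* $F\subseteq[d]$ is a minimizer of $R$ among vectors supported in $F$. The gradient of $R$ at this fit vanishes on $F$.

**Definition 1.2 (Strong convexity).** *Let $\lambda>0$. The risk is $\lambda$-strongly convex on $F$ if all $\mathbf u,\mathbf v$ supported in $F$ satisfy*
$$R(\mathbf v)\ge R(\mathbf u)+\langle\nabla R(\mathbf u),\mathbf v-\mathbf u\rangle+\tfrac\lambda2\|\mathbf v-\mathbf u\|_2^2 .$$
*It is $(n,\lambda)$-sparsely-strongly convex if this holds whenever $|F|\le n$.*

We fix $\epsilon>0$ and an arbitrary reference vector $\bar{\mathbf w}\in\mathbb R^d$, and set
$$S=\operatorname{supp}(\bar{\mathbf w}),\qquad s=\|\bar{\mathbf w}\|_0,\qquad \kappa=\beta/\lambda,\qquad \Delta(\mathbf w)=R(\mathbf w)-R(\bar{\mathbf w}).$$

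### 1.2. Outline

Section 2 states the algorithms and their guarantees, and Section 3 illustrates them. Section 4 gives a matching lower bound. Section 5 compares the argument with earlier ones, and Section 6 concludes. The proofs are in Appendix A, with one elementary lemma in Appendix B.

## 2. Main Results

Both algorithms below are from [10], and they share one operation. Given $F$ and the fit $\mathbf w$ on $F$, a *forward step* computes
$$r=\operatorname*{argmin}_j\,\min_\alpha R(\mathbf w+\alpha\mathbf e^j),\qquad F'=F\cup\{r\},\qquad \mathbf w'=\text{the fit on }F'.$$
Its *gain* is $G=R(\mathbf w)-R(\mathbf w')\ge0$. Ties are broken arbitrarily. Strong convexity, where assumed, ensures that the minima are attained. In Theorem 2.1 their attainment is presupposed, as it is in [10].

Neither algorithm ever increases the risk. If the starting point already has $\Delta\le0$, the logarithmic conditions below are therefore to be read as vacuous.

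### 2.1. Fully Corrective Greedy Selection

> **Algorithm 1** (Algorithm 3 of [10])
>
> Start from $F=\emptyset$ and $\mathbf w=\mathbf 0$.
>
> Repeat $k$ times: take a forward step and replace $(F,\mathbf w)$ by $(F',\mathbf w')$.

**Theorem 2.1** ([10, Theorem 2.7]). *If $k\ge2\beta\|\bar{\mathbf w}\|_1^2/\epsilon$, then the output $\mathbf w$ of Algorithm 1 satisfies $\Delta(\mathbf w)\le\epsilon$.*

**Theorem 2.2** ([10, Theorem 2.8]). *The same conclusion holds if $R$ is $(k+s,\lambda)$-sparsely-strongly convex and $k\ge s\kappa\log(\Delta(\mathbf 0)/\epsilon)$.*

### 2.2. Replacement Steps

A replacement step adds a feature, refits, and then deletes the feature whose refitted weight is smallest.

> **Algorithm 2** (Algorithm 4 of [10])
>
> Input: a set $F$ and the fit $\mathbf w$ on $F$. Repeat $T$ times:
>
> 1. Take a forward step to obtain $(F',\mathbf w')$.
> 2. Put $q=\operatorname{argmin}_{j\in F'}|w'_j|$ and $\delta=R(\mathbf w)-R(\mathbf w'-w'_q\mathbf e^q)$.
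> 3. If $\delta\le0$, stop. Otherwise replace $F$ by $F'\setminus\{q\}$ and $\mathbf w$ by the fit on that set.
>
> Output: $\mathbf w$.

An accepted replacement lowers the risk by at least $\delta$, because $\mathbf w'-w'_q\mathbf e^q$ is supported in the new set. We can now state the main theorem.

**Theorem 2.3** ([10, Theorem 2.9]). *Suppose that $R$ is $(k+1+s,\lambda)$-sparsely-strongly convex and that*
$$k+1\ge s(1+4\kappa^2),\qquad T\ge\frac{k+1-s}{2\kappa}\,\log\frac{\Delta(\mathbf 0)}{\epsilon}.$$
*Run Algorithm 1 for $k$ iterations and pass the result to Algorithm 2. Then the final output $\mathbf w$ satisfies $\Delta(\mathbf w)\le\epsilon$, whether or not Algorithm 2 stops early.*

The idea of the proof is that the gain $G$ controls both the weight that $\mathbf w$ places outside $S$ and the distance from $\mathbf w$ to $\mathbf w'$. Hence it controls the weight that $\mathbf w'$ places outside $S$. At least $k+1-s$ features share that weight, so the smallest feature costs less than $G$ to delete.

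A change to one line of the proof gives better constants.

**Theorem 2.4.** *Suppose that $s\ge1$, that $R$ is $(k+s,\lambda)$-sparsely-strongly convex, and that*
$$k+1\ge s+\kappa\,(1+\sqrt{s\kappa})^2 .$$
*Start Algorithm 2 from any set of $k$ features, with fit $\mathbf w^{(0)}$. If $T\ge2s\kappa\log(\Delta(\mathbf w^{(0)})/\epsilon)$, then its output $\mathbf w$ satisfies $\Delta(\mathbf w)\le\epsilon$.*

Since $\kappa\ge1$ by Lemma B.1, we have $\kappa(1+\sqrt{s\kappa})^2\le4s\kappa^2$. The condition on $k$ is thus never stricter than the one in Theorem 2.3.

## 3. Examples

*Squared loss.* For $L(a,y)=\frac12(a-y)^2$ we have $\beta=1$, and $\lambda$ is a lower bound on the sparse eigenvalues of $\mathbb E[\mathbf x\mathbf x^T]$. With $\lambda=1/2$ and $s=100$, Theorem 2.3 asks for $k\ge1699$ and Theorem 2.4 for $k\ge558$.

*Regularized logistic loss.* The proofs use smoothness only through Equation (B.1). Adding $\frac\lambda2\|\mathbf w\|_2^2$ to $R$ makes it $\lambda$-strongly convex and replaces $\beta$ by $\beta+\lambda$ in that inequality. The logistic loss is $\frac14$-smooth, so Theorems 2.2–2.4 apply to its regularized risk with $\kappa=1+1/(4\lambda)$.

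## 4. Tightness

As $\kappa\to\infty$, Theorem 2.4 requires $(1+o(1))\,s\kappa^2$ features. The leading constant cannot be reduced.

**Theorem 4.1.** *Let $\kappa\ge1$, let $s\ge2$ be even, and let $1\le k<s\kappa^2$. There are a squared-loss risk with $\beta=1$ that is $(1/\kappa)$-strongly convex on $[d]$, an $s$-sparse vector $\bar{\mathbf w}$, and a set of $k$ features from which Algorithm 2 stops immediately with $\Delta(\mathbf w)>0$.*

## 5. Related Work

### 5.1. The original proof

The only earlier proof of Theorem 2.3 that we know is the one in [10]. In the numbering of that paper, it has four stages.

1. Lemma A.5 bounds the gain by averaging quadratic models with weights $|\bar w_j|$ and optimizing a common step size.
2. The arithmetic–geometric mean and Cauchy–Schwarz inequalities convert this bound into the linear estimate (A.8).
3. Lemma A.6 introduces the fit $\tilde{\mathbf w}$ on $F\cup S$ and applies (A.8) to it. It then bounds $|w'_q|$ through the distances from $\mathbf w'$ and $\bar{\mathbf w}$ to $\tilde{\mathbf w}$.
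4. The forward estimate is used a second time, and the two coefficients in (A.12) are analyzed in order to eliminate $R(\tilde{\mathbf w})$.

Here a scalar inequality replaces the first two stages. The main change is in the third: we compare $\mathbf w'$ with the previous iterate $\mathbf w$ instead of $\tilde{\mathbf w}$. This costs one extra copy of $G$. All terms involving $G$ then cancel, and the fourth stage disappears.

The change also avoids a gap. The third stage uses $\frac\lambda2\|\mathbf w'-\tilde{\mathbf w}\|_2^2\le R(\mathbf w')-R(\tilde{\mathbf w})$, which follows from the optimality of $\tilde{\mathbf w}$ when $r\in F\cup S$ but can fail otherwise. For $R(\mathbf v)=\frac12\|\mathbf v-\mathbf u\|_2^2$, $\lambda=1$ and $r\notin F\cup S$, the left side exceeds the right by $u_r^2$. Our comparison involves only the nested sets $F\subseteq F'$, so this issue does not arise.

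### 5.2. Forward greedy selection

We claim no novelty for the proofs of Theorems 2.1 and 2.2. Telescoping reciprocals is the textbook analysis of gradient descent [9]. Completing the square in the restricted strong convexity inequality is also standard, and is used for greedy selection by Elenberg, Khanna, Dimakis and Negahban [5].

### 5.3. Other replacement rules

The closest later work concerns orthogonal matching pursuit with replacement, a variant mentioned in [10] and studied in [6; 1]. Axiotis and Sviridenko [2] obtain the factor $1+8\kappa^2$ for a low-rank version. Axiotis and Yasuda [4] obtain the factor $1+\beta_2^2/\lambda^2$ for a group version, where $\beta_2\le2\beta$ is the smoothness constant along pairs of groups.

The idea of letting the quadratic term of strong convexity pay for a deletion comes from this line of work, and our Lemma A.1 should be seen as a coordinatewise form of it. These variants choose the outgoing feature from the weights of $\mathbf w$, before refitting. Their guarantees therefore do not give Theorem 2.3, where the refit can reorder the weights. Our contribution is the treatment of the refit, in Equations (A.3) and (A.4).

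An $\Omega(s\kappa^2)$ lower bound for that variant appears in [1]. Theorem 4.1 is modeled on it, with correlated pairs of features introduced to handle the exact line search in the forward step.

### 5.4. Adaptive regularization

Different algorithms achieve sparsity $O(s\kappa)$ [1; 3]. Under a form of the Small-Set Expansion Hypothesis, no polynomial-time algorithm improves that exponent of $\kappa$ [7].

## 6. Discussion and future work

A replacement step can be analyzed using only the reference vector and the vectors that the algorithm computes. For arbitrary initial sets, this analysis is sharp to leading order in $\kappa$. The initial set in Theorem 4.1 is adversarial, however, and we have not determined whether starting from the output of Algorithm 1 permits a smaller budget.

## Appendix A. Proofs

In Theorems 2.1–2.4 there is nothing to prove unless the output has $\Delta>0$. Since the risk never increases, **we assume in their proofs that $\Delta(\mathbf w)>0$ for every iterate $\mathbf w$.** For a run that starts at $\mathbf 0$ this forces $\bar{\mathbf w}\neq\mathbf 0$, so $s\ge1$ in all four proofs.

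Consider any forward step, and let $\boldsymbol\theta=\nabla R(\mathbf w)$. For every $i\in[d]$,
$$\theta_iw_i=0\qquad\text{and}\qquad\theta_i^2\le2\beta G.\tag{A.1}$$
The first relation holds because $\boldsymbol\theta$ vanishes on $F$ and $\mathbf w$ vanishes off $F$. The second follows from the choice of $r$ and Lemma B.1:
$$R(\mathbf w')\le\min_\alpha R(\mathbf w+\alpha\mathbf e^r)\le R\big(\mathbf w-\tfrac{\theta_i}{\beta}\mathbf e^i\big)\le R(\mathbf w)-\tfrac{\theta_i^2}{2\beta}.$$

### A.1. Proof of Theorem 2.1

Put $C=2\beta\|\bar{\mathbf w}\|_1^2$. By convexity and Equation (A.1),
$$\Delta(\mathbf w)\le\langle\boldsymbol\theta,\mathbf w-\bar{\mathbf w}\rangle=-\langle\boldsymbol\theta,\bar{\mathbf w}\rangle\le\sqrt{CG}.$$
Consequently
$$\frac1{\Delta(\mathbf w')}-\frac1{\Delta(\mathbf w)}=\frac{G}{\Delta(\mathbf w)\Delta(\mathbf w')}\ge\frac{G}{\Delta(\mathbf w)^2}\ge\frac1C .$$
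After $k$ steps, $1/\Delta\ge k/C\ge1/\epsilon$. □

### A.2. Proof of Theorem 2.2

**Lemma A.1.** *If $R$ is $\lambda$-strongly convex on $F\cup S$, then a forward step from $(F,\mathbf w)$ satisfies*
$$\Delta(\mathbf w)+\frac\lambda2\sum_{i\notin S}w_i^2\le s\kappa\,G .$$

*Proof.* Strong convexity gives
$$\Delta(\mathbf w)\le\sum_{i=1}^d\Big[\theta_i(w_i-\bar w_i)-\tfrac\lambda2(w_i-\bar w_i)^2\Big].$$
We apply Equation (A.1) to each term. For $i\in S$, completing the square bounds the term by $\theta_i^2/(2\lambda)\le\kappa G$. For $i\notin S$ we have $\bar w_i=0$ and $\theta_iw_i=0$, so the term equals $-\frac\lambda2w_i^2$. □

In particular $G\ge\Delta(\mathbf w)/(s\kappa)$. Each step of Algorithm 1 thus multiplies $\Delta$ by at most $1-1/(s\kappa)\le e^{-1/(s\kappa)}$, which proves Theorem 2.2. □

### A.3. Proof of Theorem 2.3

Put $N=(k+1-s)/(2\kappa)$. The hypothesis on $k$, together with $s\ge1$ and $\kappa\ge1$, gives $N\ge2s\kappa\ge s\kappa+1$.

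Since $|F|\le k$ throughout, Lemma A.1 applies to every forward step of both algorithms. It shows that $G>0$, so each forward step adds a new feature. Hence $|F'|=k+1$ in every iteration of Algorithm 2.

Fix such an iteration. The gradient $\nabla R(\mathbf w')$ vanishes on $F'$, a set that contains both $q$ and the support of $\mathbf w$. Smoothness (Lemma B.1) and strong convexity, both applied at $\mathbf w'$, therefore give
$$G-\delta=R(\mathbf w'-w'_q\mathbf e^q)-R(\mathbf w')\le\tfrac\beta2(w'_q)^2,\tag{A.2}$$
$$\tfrac\lambda2\|\mathbf w-\mathbf w'\|_2^2\le R(\mathbf w)-R(\mathbf w')=G.\tag{A.3}$$
It follows that
$$
\begin{aligned}
N(G-\delta)&\le\frac\lambda4\,(k+1-s)\,(w'_q)^2&&\text{by (A.2)}\\
&\le\frac\lambda4\sum_{i\notin S}(w'_i)^2&&\text{by the choice of }q\text{, as }|F'\setminus S|\ge k+1-s\\
&\le\frac\lambda2\sum_{i\notin S}w_i^2+\frac\lambda2\|\mathbf w'-\mathbf w\|_2^2&&\text{by }(a+b)^2\le2a^2+2b^2\\
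&\le(s\kappa+1)\,G-\Delta(\mathbf w)&&\text{by Lemma A.1 and (A.3)}\\
&\le NG-\Delta(\mathbf w).
\end{aligned}\tag{A.4}
$$
Cancelling $NG$ leaves $\delta\ge\Delta(\mathbf w)/N>0$. The replacement is therefore accepted, and it multiplies $\Delta$ by at most $1-1/N$. After $T$ iterations, $\Delta\le e^{-T/N}\Delta(\mathbf 0)\le\epsilon$. □

### A.4. Proof of Theorem 2.4

Put $c=\sqrt{s\kappa}\ge1$ and $M=c(1+c)=s\kappa+c\le2s\kappa$. As in Section A.3, every iteration has $|F'|=k+1\le k+s$, and Lemma A.1 and Equations (A.2) and (A.3) hold. The hypothesis on $k$ says that $M\beta\le\frac{c}{1+c}\lambda(k+1-s)$.

In the third line of (A.4), use instead
$$\tfrac{c}{1+c}(a+b)^2\le a^2+cb^2,$$
which is equivalent to $(a-cb)^2\ge0$. The chain becomes
$$M(G-\delta)\le\frac\lambda2\cdot\frac c{1+c}\sum_{i\notin S}(w'_i)^2\le\frac\lambda2\sum_{i\notin S}w_i^2+\frac{c\lambda}2\|\mathbf w'-\mathbf w\|_2^2\le MG-\Delta(\mathbf w).$$
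Thus $\delta\ge\Delta(\mathbf w)/M>0$ in every iteration, and the output has $\Delta\le e^{-T/M}\Delta(\mathbf w^{(0)})\le\epsilon$. □

### A.5. Proof of Theorem 4.1

*The distribution.* Let $\lambda=1/\kappa$ and $d=k+s$. Partition $[d]$ into sets $F$ and $S$ of sizes $k$ and $s$, with indicator vectors $\mathbf 1_F$ and $\mathbf 1_S$. Each feature in $F$ is uniform on $\{\pm\sqrt\lambda\}$. The features in $S$ form $s/2$ pairs, each consisting of two uniform signs that agree with probability $\lambda/2$. The pairs and the features in $F$ are mutually independent.

The matrix $H=\mathbb E[\mathbf x\mathbf x^T]$ is then block diagonal, with blocks
$$(\lambda)\qquad\text{and}\qquad\begin{pmatrix}1&\lambda-1\\ \lambda-1&1\end{pmatrix}.$$
Its eigenvalues are $\lambda$ and $2-\lambda\ge\lambda$. Both $\mathbf 1_F$ and $\mathbf 1_S$ are eigenvectors with eigenvalue $\lambda$.

Choose $b>1$ with $kb^2<s\kappa^2$. Set $\mathbf w=b\mathbf 1_F$, $\bar{\mathbf w}=\kappa\mathbf 1_S$ and $y=\langle\mathbf w+\bar{\mathbf w},\mathbf x\rangle$. For $L(a,y)=\frac12(a-y)^2$, the risk is
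$$R(\mathbf v)=\tfrac12(\mathbf v-\mathbf w-\bar{\mathbf w})^TH(\mathbf v-\mathbf w-\bar{\mathbf w}).$$
It is $\lambda$-strongly convex, and $\Delta(\mathbf w)=\frac\lambda2(s\kappa^2-kb^2)>0$.

*The first iteration.* We have $\nabla R(\mathbf w)=-\mathbf 1_S$, so $\mathbf w$ is the fit on $F$. For $j\in S$,
$$R(\mathbf w+\alpha\mathbf e^j)=R(\mathbf w)-\alpha+\alpha^2/2 .$$
The forward step therefore selects some $r\in S$, and the block structure gives $\mathbf w'=\mathbf w+\mathbf e^r$. Since $b>1$, the smallest weight is at $q=r$. Hence $\delta=0$ and the algorithm stops. □

## Appendix B. A Technical Lemma

**Lemma B.1.** *For all $\mathbf u\in\mathbb R^d$, $i\in[d]$ and $\alpha\in\mathbb R$,*
$$R(\mathbf u+\alpha\mathbf e^i)\le R(\mathbf u)+\alpha\,(\nabla R(\mathbf u))_i+\tfrac\beta2\alpha^2 .\tag{B.1}$$
*If $R$ is also $\lambda$-strongly convex on some singleton $\{i\}$, then $\kappa\ge1$.*

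*Proof.* The difference quotients of the convex function $L$ are monotone and $R$ is finite, so we may differentiate under the expectation: $\nabla R(\mathbf u)=\mathbb E[L'(\langle\mathbf u,\mathbf x\rangle,y)\,\mathbf x]$. Apply Assumption 1.1 with $b=\langle\mathbf u,\mathbf x\rangle$ and $a=b+\alpha x_i$, use $x_i^2\le1$, and take expectations. This gives Equation (B.1). Comparing it with Definition 1.2 at $\mathbf u=\mathbf 0$, $\mathbf v=\mathbf e^i$ and $\alpha=1$ gives $\lambda\le\beta$. □
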